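\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\ind}{in}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sdp}{sdp}
\DeclareMathOperator{\mc}{mc}
\DeclareMathOperator{\Inf}{Inf}

\title{Approximating the Immorality Number of a Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markov equivalence classes of directed acyclic graphs (DAGs) on a skeleton $G$ are told apart by their immoralities, and the largest number of immoralities in such a class is the immorality number $m(G)$. The main theorem of Radhakrishnan, Solus and Uhler states that finding a DAG with exactly $m(G)$ immoralities is NP-hard. We prove that it is NP-hard even to estimate $m(G)$ within any ratio above $\frac{6}{5\pi}\arccos(-\frac34)=0.9239\ldots$, already for triangle-free skeletons. For triangle-free skeletons of large average degree we give matching algorithmic and hardness results, at a threshold lying between $0.874$ and $0.924$. For arbitrary skeletons we give a $4/7$-approximation. We also prove that the decision problem, whose complexity was left open, is NP-complete on triangle-free cubic graphs.
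\end{abstract}

\section{INTRODUCTION}

A DAG model describes a causal system through the conditional independence relations among its variables (Pearl, 2000). Different DAGs can describe the same relations, in which case they lie in the same \emph{Markov equivalence class} (MEC). This happens exactly when they have the same underlying graph, or \emph{skeleton}, and the same \emph{immoralities}, which are the induced subgraphs $u\to v\leftarrow w$ (Verma and Pearl, 1990). To understand the MECs on a skeleton $G$, one must therefore understand which sets of immoralities fit on $G$. This paper concerns the largest size of such a set, the \emph{immorality number} $m(G)$.

Earlier work bears on $m(G)$ from two directions: (1) the enumeration of MECs, and (2) optimization over orientations and orderings. In the first, Radhakrishnan, Solus and Uhler (2016) introduced the polynomial $M(G;x)$ that counts the MECs on $G$ by number of immoralities. Its degree is $m(G)$. Their main theorem states that finding a DAG on $G$ with $m(G)$ immoralities is NP-hard, and they leave open whether deciding $m(G)\geq k$ is NP-complete. They later computed $M(G;x)$ for cycles and several families of trees (Radhakrishnan et al., 2018). Sharma (2024) counts the MECs on skeletons of bounded degree and treewidth.

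In the second direction, the closest work is that of Borsik and Madarasi (2025). They prove APX-hardness for \emph{minimizing} convex sums of indegrees over acyclic orientations, and for maximizing the number of sources of a cubic graph. Our problem is also an ordering problem, in which each induced $3$-path asks for its center to come last. For arbitrary systems of such requests, it is Unique-Games-hard to beat the ratio $1/3$ of a random ordering (Guruswami et al., 2011). That result does not apply here, because the requests cannot be chosen freely: a skeleton imposes one for every induced $3$-path. We know of no earlier hardness of approximation for $m(G)$.

We say that \emph{ratio $\alpha$ is NP-hard} if it is NP-hard, given $G$ and $k$, to distinguish $m(G)\geq k$ from $m(G)<\alpha k$. Unless P${}={}$NP, this rules out both finding a DAG with at least $\alpha\, m(G)$ immoralities and estimating $m(G)$ to that accuracy in polynomial time. Our main theorem is proved in Section~\ref{sec:main}.

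\begin{theorem}\label{thm:main}
Let
\[
\alpha_0:=\frac{6}{5\pi}\arccos\left(-\frac34\right)=0.92393\ldots
\]
For every fixed $D$, every ratio $\alpha>\alpha_0$ is NP-hard on triangle-free graphs of minimum degree at least $D$.
\end{theorem}

On these skeletons, hardness and algorithms meet as $D$ grows. Write $t(G)$ for the number of triangles of $G=(V,E)$.

\begin{theorem}\label{thm:threshold}
There is a constant $\alpha^*$ with $0.874\leq\alpha^*\leq\alpha_0$ such that the following hold for every $\varepsilon>0$.
\begin{enumerate}[(a)]
\item A randomized polynomial time algorithm finds, on every skeleton $G$, a DAG with at least $(\alpha^*-\varepsilon)m(G)-|E|-t(G)$ immoralities in expectation. On triangle-free graphs of average degree at least $1+3/\varepsilon$, this is at least $(\alpha^*-2\varepsilon)m(G)$.
\item For every fixed $D$, ratio $\alpha^*+\varepsilon$ is NP-hard on triangle-free graphs of minimum degree at least $D$.
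\end{enumerate}
\end{theorem}

Both hardness statements are reductions from Unique Games. The NP-hardness of that problem was conjectured by Khot (2002) and is proved in a recent preprint (OpenAI, 2026). The next theorem does not depend on it. It answers the question about the decision problem, at the smallest possible degree.

\begin{theorem}\label{thm:cubic}
Every cubic graph satisfies $m(G)=\mc(G)-t(G)$, where $\mc(G)$ is the size of a maximum cut. On triangle-free cubic graphs, deciding $m(G)\geq k$ is NP-complete and maximizing the number of immoralities is APX-hard.
\end{theorem}

Finally, the problem can be approximated within a ratio well above $1/3$ on every skeleton.

\begin{theorem}\label{thm:alg}
For every graph $G$, a DAG with at least $\frac47m(G)$ immoralities can be found in deterministic polynomial time. A DAG with at least $0.874\,m(G)-t(G)$ immoralities in expectation can be found in randomized polynomial time.
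\end{theorem}

Section~\ref{sec:scores} contains the proofs of Theorems~\ref{thm:main} and~\ref{thm:cubic}. Section~\ref{sec:algorithms} contains those of Theorems~\ref{thm:threshold} and~\ref{thm:alg}.

\section{IMMORALITY NUMBERS AND SCORE VECTORS}\label{sec:scores}

The goal of this section is to reduce the first of the following two problems to the second.

\begin{problem}
{\bf UNIQUE GAMES$(\delta,R)$}

\noindent\underline{INPUT}: Disjoint finite sets $W$ and $U$, and a rational probability distribution on triples $(w,u,\pi)$, where $w\in W$, $u\in U$ and $\pi$ is a permutation of $[R]$. A labeling $\ell:W\cup U\to[R]$ satisfies $(w,u,\pi)$ if $\ell(w)=\pi(\ell(u))$.

\noindent\underline{YES}: Some labeling satisfies a random triple with probability at least $1-\delta$.

\noindent\underline{NO}: Every labeling satisfies a random triple with probability at most $\delta$.
\end{problem}

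\begin{problem}
{\bf GAP IMMORALITIES$(\alpha)$}

\noindent\underline{INPUT}: A simple graph $G$ and a rational number $k>0$.

\noindent\underline{YES}: $m(G)\geq k$.

\noindent\underline{NO}: $m(G)<\alpha k$.
\end{problem}

The Unique Games Theorem (OpenAI, 2026, Theorem~1.1) states that for every $\delta\in(0,\frac12)$ there is an $R$ for which UNIQUE GAMES$(\delta,R)$ is NP-hard. We have given the usual bipartite form, which follows from the general form by passing to the bipartite double cover.

We first express $m(G)$ as a maximum over real vectors of a sum with one term per edge. We then show that weighted sums of such terms can be simulated by simple triangle-free graphs, and we reduce UNIQUE GAMES to the weighted problem.

\subsection{SCORE VECTORS}

Let $G=(V,E)$ be a loopless multigraph with degrees $d_v$. For an orientation $\G$ of $G$, possibly cyclic, let $\ind(v)$ be the indegree of $v$ and put $\sigma(\G):=\sum_v\ind(v)^2$. Let $Q(G)$ be the maximum of $\sigma$ over all orientations. If $G$ is simple and $\G$ is a DAG, let $\im(\G)$ be its number of immoralities.

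For a \emph{score vector} $x\in\R^V$, put
\[
F_G(x):=2\sum_{uv\in E}\max(x_u,x_v)-\sum_{v\in V}x_v^2 .
\]
Let $\G_x$ be the DAG that directs each edge to its endpoint of larger score, with ties broken by a fixed ordering of $V$. The next lemma is a concrete form of the standard fact that the vertices of the indegree polytope come from acyclic orientations; see (Borsik and Madarasi, 2025).

\begin{lemma}\label{lem:scores}
Let $G$ be a loopless multigraph.
\begin{enumerate}[(a)]
\item We have $\sigma(\G_x)\geq F_G(x)$ for all $x$. If $x$ is the indegree vector of an orientation $\G$, then $F_G(x)\geq\sigma(\G)$.
\item We have $Q(G)=\max_xF_G(x)\geq\frac14\sum_vd_v^2$, and the maximum is attained at a vector with $0\leq x_v\leq d_v$ for all $v$.
\item If $G$ is simple, then $\im(\G)=\frac12(\sigma(\G)-|E|)-t(G)$ for every DAG $\G$ on $G$, and
\[
m(G)=\tfrac12\bigl(Q(G)-|E|\bigr)-t(G).
\]
\end{enumerate}
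\end{lemma}

\begin{proof}
Every orientation satisfies $\sum_{uv}\max(x_u,x_v)\geq\sum_v\ind(v)x_v$, with equality for $\G_x$. The equality gives $F_G(x)=\sigma(\G_x)-\sum_v(\ind(v)-x_v)^2$. The inequality, with $x_v=\ind(v)$, gives the second claim of (a). Part (b) follows from (a), with the lower bound obtained at $x_v=d_v/2$.

For (c), a DAG has $\sum_v\binom{\ind(v)}2=\frac12(\sigma(\G)-|E|)$ pairs of arrows with a common head. Such a pair is an immorality unless it lies in a triangle, and each triangle of a DAG contains exactly one such pair. By (a), some DAG attains $Q(G)$.
\end{proof}

For $a,b>0$ define the \emph{payoff}
\[
P_{a,b}(x,y):=2\max(x,y)-\frac{x^2}{a}-\frac{y^2}{b}.
\]
If $G$ has no isolated nodes, then
\begin{equation}\label{eq:edges}
F_G(x)=\sum_{uv\in E}P_{d_u,d_v}(x_u,x_v).
\end{equation}

\begin{example}\label{ex:three}
The payoff $P_{1,1}$ maps $[0,1]^2$ into $[0,1]$. Its values at $(0,1)$, $(0,\frac12)$ and $(\frac12,1)$ are $1$, $\frac34$ and $\frac34$, with mean $\frac56$. Suppose a $d$-regular graph has a proper $3$-coloring with equally many edges between any two colors. Giving the colors the scores $0$, $d/2$ and $d$ shows that $Q(G)\geq\frac56d|E|$. Our reduction hides an approximate coloring of this kind.
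\end{example}

\subsection{SCORE SYSTEMS}

Fix a positive integer $K$. A \emph{$K$-system} $I$ consists of a finite set of variables and a rational probability distribution on \emph{constraints} $(u,v,a,b)$. Here $u$ and $v$ are variables, possibly equal, and $a,b\in[K]$. Put
\[
\Phi_I(x):=\EE\,P_{a,b}(x_u,x_v),\qquad \val(I):=\max_x\Phi_I(x).
\]
Moving all coordinates to their nearest points in $[0,K]$ lowers no payoff, so the maximum is attained in that box. There all payoffs have absolute value at most $2K^2$. The constant vector $\frac12$ and the inequality $2x-x^2/a\leq a$ show that $\frac12\leq\val(I)\leq K$.

The next lemma turns a system into a skeleton. The use of expanders to remove weights follows Crescenzi, Silvestri and Trevisan (2001).

\begin{lemma}\label{lem:realize}
Fix $K$, $D$ and $\varepsilon>0$. From a $K$-system $I$ one can compute, in deterministic polynomial time, a rational $\lambda>0$ and a simple triangle-free graph $G$ of minimum degree at least $D$ such that
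\[
|m(G)/\lambda-\val(I)|\leq\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $\eta>0$ be a small rational constant, to be chosen at the end.

\emph{Step 1: equal weights and distinct variables.}
Suppose $I$ has $n$ constraints, and let $M=\lceil n/\eta\rceil$. Round each probability up or down to a multiple of $1/M$, keeping the sum equal to $1$. This changes $\val(I)$ by at most $2K^2\eta$. After deleting unused variables, $M\Phi_I$ takes the form
\[
\Psi(x)=2\sum_{e=(u,v)}\max(x_u,x_v)-\sum_v\mu_vx_v^2 ,
\]
where $e$ runs over a list of $M$ pairs and $1/K\leq\mu_v\leq2M$.

In each pair $(u,u)$, replace the second entry by a new variable with coefficient $\mu=1/\eta$. For $x_u\geq0$ we have
\[
2x_u\leq\max_{y\geq0}\bigl(2\max(x_u,y)-y^2/\eta\bigr)\leq2x_u+\eta .
\]
Let $\Psi^*$ be the maximum of the resulting function over nonnegative vectors. Then
\begin{equation}\label{eq:step1}
|\Psi^*/M-\val(I)|\leq(2K^2+1)\eta .
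\end{equation}

\emph{Step 2: a multigraph.}
Put $L=\lceil K/\eta\rceil$, $n_v=\lceil L\mu_v\rceil$ and $S=\lceil\max_vn_v^2/\eta\rceil$. Form a multigraph $\Gamma$ with $n_v$ copies of each variable $v$. For each listed pair $e=(u,v)$, add $\lceil S/(n_un_v)\rceil$ edges between every copy of $u$ and every copy of $v$. Then $\Gamma$ has polynomial size, no loops and no isolated nodes. The pair $e$ contributes $c_eS$ edges, and $n_v=c_vL\mu_v$, for some $c_e,c_v\in[1,1+\eta]$.

Given a nonnegative vector $y$ on $V(\Gamma)$, let $x_v$ be its value at a uniformly random copy of $v$, chosen independently for each $v$. Then
\[
F_\Gamma\!\left(\frac SL\,y\right)=\frac{S^2}{L}\,\EE\Bigl[2\sum_ec_e\max(x_u,x_v)-\sum_vc_v\mu_vx_v^2\Bigr].
\]
We may take $y$ constant on the copies of each variable. Hence $LQ(\Gamma)/S^2$ is the maximum of the bracketed expression over $x\geq0$. Its two sums are nonnegative and homogeneous of degrees one and two. Rescaling $x$ therefore gives
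\begin{equation}\label{eq:step2}
(1+\eta)^{-1}\Psi^*\leq LQ(\Gamma)/S^2\leq(1+\eta)^2\Psi^* .
\end{equation}

\emph{Step 3: a simple triangle-free graph.}
Choose a polynomially bounded prime $q$ that exceeds $\eta^{-2}$, $D$ and every edge multiplicity of $\Gamma$. For $c\in\mathbb F_q$, let $A_c$ be the symmetric $0/1$ matrix indexed by $\mathbb F_q^2$ whose $(a,b)$ entry is $1$ exactly when $a_2+b_2-a_1b_1=c$. These matrices have disjoint supports and row sums $q$. Counting the ones common to two rows gives
\[
A_c^2=q\,\mathrm{Id}+J-J',
\]
where $J$ is the all-ones matrix and $J'$ is the indicator matrix of equal first coordinates. Since $J'$ is positive semidefinite, $A_c$ has norm at most $\sqrt q\leq\eta q$ on vectors with sum zero.

Fix a triangle-free $h$-regular graph $H$ whose adjacency matrix $A_H$ has norm at most $\eta h$ on vectors with sum zero. Such graphs exist for every $\eta>0$ (Alon, 1994). Put $\mathcal F=\mathbb F_q^2\times V(H)$ and $r=qh$. The graph $G$ has node set $V(\Gamma)\times\mathcal F$. Whenever $u$ and $v$ are joined by $j$ edges in $\Gamma$, we replace these edges by the bipartite graphs between $\{u\}\times\mathcal F$ and $\{v\}\times\mathcal F$ with matrices $A_1\otimes A_H,\ldots,A_j\otimes A_H$. The supports are disjoint, so $G$ is simple. Projection to $H$ is a graph homomorphism, so $G$ is triangle-free. Its minimum degree is at least $r\geq D$. We claim that
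\begin{equation}\label{eq:step3}
Q(\Gamma)\leq\frac{Q(G)}{|\mathcal F|r^2}\leq(1+4\eta)Q(\Gamma).
\end{equation}

For the lower bound, take an optimal score vector $x$ on $\Gamma$ and give every node $(v,\omega)$ the score $rx_v$.

For the upper bound, let $d_v$ denote degrees in $\Gamma$. By Lemma~\ref{lem:scores}(b), $G$ has an optimal score vector with entries $ry_v(\omega)$, where $0\leq y_v(\omega)\leq d_v$. Then
\[
\frac{Q(G)}{|\mathcal F|r^2}=2\sum_{uv\in E(\Gamma)}\EE\max\bigl(y_u(\omega),y_v(\omega')\bigr)-\sum_v\EE\,y_v(\omega)^2,
\]
where $(\omega,\omega')$ is a uniformly random edge of the bipartite graph replacing $uv$. The matrix of that graph has row sums $r$, and norm at most $\eta r$ on vectors with sum zero. Hence making $\omega$ and $\omega'$ independent changes the probability of any event $\{\omega\in T,\ \omega'\in T'\}$ by at most $\eta$. Since
\[
\max(y_u,y_v)=y_u+y_v-\int_0^{\min(d_u,d_v)}\mathbf 1[y_u>s]\,\mathbf 1[y_v>s]\,ds,
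\]
the total change is at most $2\eta\sum_{uv}\min(d_u,d_v)\leq\eta\sum_vd_v^2\leq4\eta Q(\Gamma)$. After the change, the expression is the expectation of $F_\Gamma$ at the random vector $(y_v(\omega_v))_v$, where the $\omega_v$ are independent and uniform. This is at most $Q(\Gamma)$, which proves \eqref{eq:step3}.

Finally, Lemma~\ref{lem:scores}(b) gives $Q(G)\geq r|E(G)|/2$, so Lemma~\ref{lem:scores}(c) gives
\[
(1-2/r)\,Q(G)\leq2m(G)\leq Q(G).
\]
Put $\lambda=|\mathcal F|r^2S^2M/(2L)$. Combining the last display with \eqref{eq:step1}--\eqref{eq:step3} and $\val(I)\leq K$ yields $|m(G)/\lambda-\val(I)|=O(K^2\eta)$. This is at most $\varepsilon$ for small enough $\eta$.
\end{proof}

We need two more facts to bound the value of a system from above. From now on, $X$ and $Y$ are jointly normal standard variables with correlation $-\frac12$. We put
\[
\beta:=\frac1\pi\arccos\left(-\frac34\right),\qquad\text{so that}\quad\alpha_0=\frac{\beta}{5/6}.
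\]

\begin{lemma}\label{lem:gauss}
Every nondecreasing function $h:\R\to[0,1]$ satisfies $\EE\,P_{1,1}(h(X),h(Y))\leq\beta$.
\end{lemma}

\begin{proof}
Let $\psi(X)=\Pr[Y<X\mid X]$. Since $h$ is nondecreasing and $(X,Y)$ is exchangeable, we have $\EE\max(h(X),h(Y))=2\,\EE[h(X)\psi(X)]$. Therefore
\[
\EE\,P_{1,1}(h(X),h(Y))=2\,\EE\bigl[2h(X)\psi(X)-h(X)^2\bigr]\leq2\,\EE\,\psi(X)^2 .
\]
Let $Y'$ be a copy of $Y$ that is conditionally independent of $Y$ given $X$. Then $\EE\,\psi(X)^2$ is the probability that $X-Y$ and $X-Y'$ are both positive. These centered jointly normal variables have variance $3$ and covariance $9/4$, so their correlation is $3/4$. By Sheppard's formula, the probability is $\frac1{2\pi}\arccos(-\frac34)=\beta/2$.
\end{proof}

Let $\Omega=\{0,\frac12,1\}$, with the uniform distribution. Choose $c,c'\in\Omega^R$ by letting the pairs $(c_i,c_i')$ be independent uniformly random ordered pairs of \emph{distinct} elements of $\Omega$.

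For $g:\Omega^R\to\R$, let $g=\sum_{T\subseteq[R]}g_T$ be its orthogonal (Efron--Stein) decomposition. The \emph{low-degree influence} of coordinate $i$ is
\[
\Inf_i^{\leq k}(g):=\sum_{T\ni i,\ |T|\leq k}\EE\,g_T^2 .
\]
It is a convex function of $g$. If $g$ takes values in $[0,1]$, then each of these influences is at most $1$ and their sum over $i$ is at most $k$. The following is Theorem~3.1 of Dinur, Mossel and Regev (2009), applied to the random walk on a triangle, whose nontrivial eigenvalues equal $-\frac12$.

\begin{theorem}[Dinur, Mossel and Regev]\label{thm:dmr}
For every $\varepsilon>0$ there are $\tau\in(0,1)$ and $k\geq1$ with the following property for all $R$. If $g:\Omega^R\to[0,1]$ has $\Inf_i^{\leq k}(g)<\tau$ for every $i$, and $\zeta\in[-\infty,\infty]$ satisfies $\Pr[X>\zeta]=\EE\,g$, then
\[
\EE[g(c)g(c')]\geq\Pr[X>\zeta,\ Y>\zeta]-\varepsilon .
\]
\end{theorem}

\subsection{PROOF OF THEOREM~\ref{thm:main}}\label{sec:main}

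We use the reduction scheme of Khot et al.\ (2007) with the three-color cube of Dinur et al.\ (2009). Fix a small $\varepsilon>0$ and take $\tau$ and $k$ from Theorem~\ref{thm:dmr}. Put $\delta=\varepsilon\tau^2/(4k)$, and choose $R$ so that UNIQUE GAMES$(\delta,R)$ is NP-hard.

Given an instance, we define a $1$-system $I$ with variable set $U\times\Omega^R$. Draw $w\in W$ from its marginal distribution. Conditionally on $w$, draw two independent triples $(w,u,\pi)$ and $(w,u',\pi')$. Draw $(c,c')$ as above, and impose the payoff $P_{1,1}$ on the variables
\[
(u,\,c\circ\pi)\quad\text{and}\quad(u',\,c'\circ\pi'),\qquad\text{where }(c\circ\pi)_j=c_{\pi(j)} .
\]
Since $R$ is constant, $I$ can be written down in polynomial time.

\emph{YES instances.}
Let $\ell$ satisfy a random triple with probability at least $1-\delta$, and set $x(u,c)=c_{\ell(u)}$. Both sampled triples are satisfied with probability at least $1-2\delta$. In that case the two scores are $c_{\ell(w)}$ and $c'_{\ell(w)}$, a uniformly random pair of distinct elements of $\Omega$. By Example~\ref{ex:three},
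\[
\val(I)\geq\tfrac56(1-2\delta)\geq\tfrac56-2\varepsilon .
\]

\emph{NO instances.}
Let $x$ be any assignment with values in $[0,1]$. For $s\in[0,1]$, define
\[
f_{u,s}(c)=\mathbf 1[x(u,c)>s],\qquad g_{w,s}(c)=\EE_{(u,\pi)\mid w}\,f_{u,s}(c\circ\pi).
\]
Call $(w,s)$ \emph{bad} if $\Inf_i^{\leq k}(g_{w,s})\geq\tau$ for some $i$. We first show that for each fixed $s$,
\begin{equation}\label{eq:bad}
\Pr\nolimits_w[(w,s)\text{ is bad}]\leq\varepsilon .
\end{equation}
Label each $w$ for which $(w,s)$ is bad with such a coordinate $i$. Label each $u$ with a uniformly random element of
\[
L_u=\{j:\Inf_j^{\leq k}(f_{u,s})\geq\tau/2\},
\]
if this set is nonempty. Note that $|L_u|\leq2k/\tau$. Choose all remaining labels arbitrarily. If $(w,s)$ is bad and $w$ has label $i$, then convexity gives
\[
\tau\leq\EE_{(u,\pi)\mid w}\Inf^{\leq k}_{\pi^{-1}(i)}(f_{u,s}).
\]
So $\pi^{-1}(i)\in L_u$ with conditional probability at least $\tau/2$, and a random triple at $w$ is satisfied with probability at least $\tau^2/(4k)$. No labeling satisfies a random triple with probability above $\delta=\varepsilon\tau^2/(4k)$, and \eqref{eq:bad} follows.

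Now condition on $w$, and let $Z$ and $Z'$ be the scores of the two sampled variables. Then
\[
\Pr[Z>s]=\Pr[Z'>s]=\EE\,g_{w,s},\qquad\Pr[\min(Z,Z')>s]=\EE[g_{w,s}(c)g_{w,s}(c')].
\]
Choose a nondecreasing $h:\R\to[0,1]$ such that $h(X)$ has the distribution of $Z$. The set $\{h>s\}$ is an upper half-line, possibly empty or all of $\R$, of Gaussian measure $\EE\,g_{w,s}$. If $(w,s)$ is not bad, Theorem~\ref{thm:dmr} therefore gives
\[
\Pr[\min(Z,Z')>s]\geq\Pr[\min(h(X),h(Y))>s]-\varepsilon .
\]
Let $b_w$ be the Lebesgue measure of the set of $s\in[0,1]$ for which $(w,s)$ is bad. Integrating over $s$ yields
\[
\EE\min(Z,Z')\geq\EE\min(h(X),h(Y))-\varepsilon-b_w .
\]
We have $P_{1,1}(z,z')=(2z-z^2)+(2z'-z'^2)-2\min(z,z')$, and the expectations of the first two terms depend only on the marginals. Hence Lemma~\ref{lem:gauss} gives
\[
\EE[P_{1,1}(Z,Z')\mid w]\leq\beta+2\varepsilon+2b_w .
\]
By \eqref{eq:bad}, $\EE\,b_w\leq\varepsilon$. Thus $\val(I)\leq\beta+4\varepsilon$.

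Apply Lemma~\ref{lem:realize} to $I$. The resulting graph has $m(G)\geq\lambda(\frac56-3\varepsilon)$ for YES instances and $m(G)\leq\lambda(\beta+5\varepsilon)$ for NO instances. As $\varepsilon\to0$, the quotient of the second bound by the first tends to $\alpha_0$. This proves Theorem~\ref{thm:main}.\hfill$\square$

\subsection{IMMORALITY NUMBERS OF CUBIC GRAPHS}

The graphs constructed above have large degrees. Graphs of maximum degree two are unions of paths and cycles, whose immorality numbers are known (Radhakrishnan et al., 2018). We now show that hardness begins at degree three.

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
In an orientation of a cubic graph $G$, call a node \emph{mixed} if its indegree is $1$ or $2$. The number $\binom j2$ equals $j$ for $j\in\{0,3\}$ and $j-1$ for $j\in\{1,2\}$. So $\sum_v\binom{\ind(v)}2$ is $|E|$ minus the number of mixed nodes. By Lemma~\ref{lem:scores}(c), it suffices to show that the least number of mixed nodes in an orientation equals the least number of edges missed by a cut.

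Given an orientation, let $T$ be the set of nodes of indegree at least $2$. Send each edge inside $T$ to its tail, and each edge inside $V\setminus T$ to its head. This is an injection from the uncut edges to the mixed nodes.

Conversely, given $T\subseteq V$, direct all cut edges into $T$ and the other edges arbitrarily. A mixed node in $T$ is the tail of an edge inside $T$. A mixed node outside $T$ is the head of an edge inside $V\setminus T$. This gives an injection from the mixed nodes to the uncut edges. Hence $m(G)=\mc(G)-t(G)$.

On graphs of maximum degree three, maximum cut is NP-complete (Yannakakis, 1978) and APX-hard (Alimonti and Kann, 2000). Let $H$ be such a graph, with $e$ edges and no isolated nodes. Replace each edge by a path with three edges, which raises the maximum cut by exactly $2e$. Let $C$ be $K_{3,3}$ with one edge subdivided once, so that $C$ is triangle-free and $\mc(C)=9$. Join each node of degree $d<3$ to the subdividing nodes of $3-d$ new copies of $C$. This uses $g\leq6e$ copies and gives a triangle-free cubic graph $G$ with
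\[
m(G)=\mc(G)=\mc(H)+2e+10g .
\]
The decision problem is therefore NP-hard. It is in NP, with the DAG as certificate.

Since $\mc(H)\geq e/2$, we also have $m(G)\leq125\mc(H)$. By the first injection, a DAG with $m(G)-j$ immoralities yields a cut of $G$ of size at least $\mc(G)-j$. Its restriction to $H$ has size at least $\mc(H)-j$. The construction is thus an L-reduction, which proves APX-hardness.
\end{proof}

\begin{remark}
Theorem~\ref{thm:cubic} also gives an independent proof of the main theorem of (Radhakrishnan et al., 2016), whose original argument has a gap. That argument asserts that in an optimal DAG on a triangle-free skeleton, the nodes of positive indegree form a minimum vertex cover. Consider the tree obtained by subdividing each edge of $K_{1,4}$ once. If its center has indegree $j$, then the largest possible number of immoralities is $\binom j2+4-j$. So every optimal DAG has $j=4$, and hence has five nodes of positive indegree. The tree, however, has a vertex cover of size four.
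\end{remark}

\section{ALGORITHMIC ANALYSIS}\label{sec:algorithms}

We first give the two algorithms of Theorem~\ref{thm:alg}. We then describe an algorithm that reverses Lemma~\ref{lem:realize} by splitting a skeleton into $K$-systems, verify its guarantee, and deduce Theorem~\ref{thm:threshold}.

\subsection{PROOF OF THEOREM~\ref{thm:alg}}

The first algorithm solves an easier ordering problem exactly and then perturbs the solution at random. For related methods for ordering problems, see (Makarychev, 2026).

For an ordering of $V$, let $n_1$, $n_2$ and $n_3$ count the induced $3$-paths whose center comes first, second and third among their three nodes. The DAG that directs all edges forward has $n_3$ immoralities. Count the pairs consisting of an induced $3$-path and an end node that precedes its center. This gives
\[
n_2+2n_3=\sum_{u\to v}\bigl|N[v]\setminus N[u]\bigr|,
\]
where $N[v]$ is the closed neighborhood of $v$. We have $|N[v]\setminus N[u]|-|N[u]\setminus N[v]|=d_v-d_u$. So an ordering $\prec$ by nondecreasing degree maximizes the contribution of every edge at once. In particular, the counts for $\prec$ satisfy $n_2+2n_3\geq2m(G)$.

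Now build a random ordering from the end, in rounds. In each round, every unplaced node tosses a fair coin. The nodes showing heads are placed, in the order $\prec$, directly before the nodes already placed.

Fix an induced $3$-path, and consider the first round in which one of its nodes is placed. The set of its nodes placed in that round is uniform among the seven nonempty subsets. The path becomes an immorality exactly when its center is the $\prec$-last element of this set. That holds for $1$, $2$ or $4$ subsets, according to whether the center is first, second or third under $\prec$. The expected number of immoralities is therefore
\[
\frac{n_1+2n_2+4n_3}{7}\geq\frac47\,m(G).
\]

We derandomize by conditional expectations. Given the earlier rounds and any of the coins of the current round, the expectation can be computed in polynomial time, one $3$-path at a time. A round with no heads changes nothing, so conditioning on at least one head preserves the expectation. We can thus fix the $\prec$-first node showing heads, and then the remaining coins, without lowering the expectation. The process ends within $|V|$ rounds.

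For the second algorithm, introduce a Boolean variable for the direction of each edge. For each pair of edges with a common node, form the conjunction stating that both point to that node. An orientation $\G$ satisfies $\frac12(\sigma(\G)-|E|)$ of these conjunctions, so the optimum is $m(G)+t(G)$ by Lemma~\ref{lem:scores}(c). This is an instance of MAX 2-AND, the problem of satisfying as many conjunctions of two literals as possible. That problem has a randomized polynomial time $0.874$-approximation (Lewin et al., 2002; see Brakensiek et al., 2023, for a rigorous bound of $0.87414$). Let $x$ be the indegree vector of the resulting orientation. By Lemma~\ref{lem:scores}(a) and (c),
\[
\EE\,\im(\G_x)\geq0.874\,\bigl(m(G)+t(G)\bigr)-t(G).
\]
This proves Theorem~\ref{thm:alg}.\hfill$\square$

\subsection{THE THRESHOLD ALGORITHM}

Let $K=2^k$ with $k\geq1$. For a $K$-system $I$, let $\opt(I)$ be the maximum of $\Phi_I$ over assignments with values in the grid $\{0,\frac1K,\frac2K,\ldots,K\}$. Rounding scores down to the grid costs at most $2/K$, and the grid contains $\frac12$. Hence
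\begin{equation}\label{eq:grid}
\max\{\tfrac12,\ \val(I)-2/K\}\leq\opt(I)\leq\val(I).
\end{equation}

After division by $2K^2$, computing $\opt(I)$ is a generalized constraint satisfaction problem in the sense of Raghavendra (2008). It has a fixed finite domain and finitely many payoffs of arity at most two, with values in $[-1,1]$. Let $\sdp(I)\geq\opt(I)$ be the value of its basic semidefinite relaxation, in the original units. Define
\[
\gamma_K:=\inf_I\frac{\opt(I)}{\sdp(I)},\qquad\gamma:=\liminf_{k\to\infty}\gamma_{2^k},
\]
where the infimum is over $K$-systems. We use the relaxation only through the following case of the theorems of Raghavendra (2008) and Raghavendra and Steurer (2009). Part (b) is combined with the Unique Games Theorem.

\begin{theorem}[Raghavendra; Raghavendra and Steurer]\label{thm:rag}
Fix $K$ and $\eta>0$.
\begin{enumerate}[(a)]
\item A randomized polynomial time algorithm finds, for every $K$-system $I$, a grid assignment $x$ with $\EE\,\Phi_I(x)\geq\gamma_K\sdp(I)-\eta$.
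\item For every fixed $K$-system $I_0$, it is NP-hard to distinguish $K$-systems with $\opt(I)\geq\sdp(I_0)-\eta$ from those with $\opt(I)\leq\opt(I_0)+\eta$.
\end{enumerate}
\end{theorem}

Part (a) does not apply directly to \eqref{eq:edges}, since the degrees of $G$ may range over many scales. We separate the scales by a shifting argument, in the manner of Baker (1994). Edges between different scales may carry most of the objective, so we keep them and detach them from their lower ends.

Delete the isolated nodes of $G$. For a shift $\theta\in\{0,\ldots,k-1\}$, let $B_v$ be the largest number $2^j\leq d_v$ with $j\in\mathbb Z$ and $j\equiv\theta\pmod k$. Put
\[
a_v=\lfloor d_v/B_v\rfloor\in[K],\qquad B_{uv}=\max(B_u,B_v),\qquad\Sigma=\sum_{e\in E}B_e .
\]
The algorithm has four steps.
\begin{enumerate}[(1)]
\item Choose the shift $\theta$ that minimizes $\Sigma$.
\item Give each edge $e=uv$ a constraint. If $B_u=B_v$, it is $(u,v,a_u,a_v)$. If $B_u<B_v$, call $e$ \emph{crossing} and use $(u_e,v,1,a_v)$, where $u_e$ is a new variable.
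\item For each value $B$ taken by $B_e$, let $I_B$ be the uniform distribution on the constraints of the edges with $B_e=B$. These $K$-systems have disjoint sets of variables. Run Theorem~\ref{thm:rag}(a) with $\eta=1$ on each of them, and call the combined assignment $x$. Put $x_v=0$ for any node $v$ that occurs in no constraint.
\item Put $z_v=B_v\min(x_v,a_v)$ for $v\in V$, and return the DAG $\G_z$.
\end{enumerate}

\subsection{CORRECTNESS OF THE ALGORITHM}

\begin{lemma}\label{lem:correct}
The vector $z$ satisfies $\EE\,F_G(z)\geq(\gamma_K-56/k)\,Q(G)$.
\end{lemma}

\begin{proof}
As $\theta$ varies, $B_v$ runs through $k$ distinct powers of two, each at most $d_v$. Their sum is at most $2d_v$. Since $\Sigma\leq\sum_vd_vB_v$, Lemma~\ref{lem:scores}(b) shows that the chosen shift has
\begin{equation}\label{eq:shift}
\Sigma\leq\frac2k\sum_vd_v^2\leq\frac8k\,Q(G).
\end{equation}
Note that $d_u<KB_u\leq B_e$ whenever $u$ is the lower end of a crossing edge $e$. Let $P_e(x)$ be the payoff of the constraint of $e$, and put $T(x)=\sum_eB_eP_e(x)$. We compare $T$ with $F_G$ in both directions.

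First let $y$ maximize $F_G$, with $0\leq y_v\leq d_v$. Define a grid assignment by $x^*_v=\lfloor y_v/B_v\rfloor\leq a_v$ and $x^*_{u_e}=0$. For every edge $e=uv$, the larger of the two scores in its constraint is at least $\max(y_u,y_v)/B_e-1$. For crossing edges this uses $y_u\leq d_u<B_e$. Moreover, $d_v<B_v(a_v+1)$, so
\[
\frac{B_v(x_v^*)^2}{a_v}=\frac{(B_vx^*_v)^2}{B_v(a_v+1)}+\frac{B_v(x_v^*)^2}{a_v(a_v+1)}\leq\frac{y_v^2}{d_v}+B_v .
\]
It follows that $B_eP_e(x^*)\geq P_{d_u,d_v}(y_u,y_v)-4B_e$ for every edge. Summing gives $T(x^*)\geq Q(G)-4\Sigma$. Now $T$ is a positive combination of the functions $\Phi_{I_B}$, with total weight $\Sigma$. Since $0\leq\gamma_K\leq1$, step (3) yields
\begin{equation}\label{eq:T}
\EE\,T(x)\geq\gamma_KT(x^*)-\Sigma\geq\gamma_KQ(G)-5\Sigma .
\end{equation}

For the other direction, every payoff involving a node $v$ is nonincreasing in $x_v$ on $[a_v,\infty)$. Replacing each $x_v$ by $\min(x_v,a_v)$ therefore does not lower $T(x)$. So we may assume that $z_v=B_vx_v\leq d_v$. If $e=uv$ is not crossing, then $d_u\geq B_ea_u$ and $d_v\geq B_ea_v$ give
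\[
P_{d_u,d_v}(z_u,z_v)\geq B_eP_e(x).
\]
If $e$ is crossing with lower end $u$, then $z_u^2/d_u\leq d_u<B_e$. Also $P_e(x)\leq2x_v-x_v^2/a_v+1$, since the scores are nonnegative and $2x_{u_e}-x_{u_e}^2\leq1$. Hence
\[
P_{d_u,d_v}(z_u,z_v)\geq B_e\bigl(2x_v-x_v^2/a_v\bigr)-B_e\geq B_eP_e(x)-2B_e .
\]
Summing over the edges gives $F_G(z)\geq T(x)-2\Sigma$. By \eqref{eq:T}, $\EE\,F_G(z)\geq\gamma_KQ(G)-7\Sigma$, and \eqref{eq:shift} completes the proof.
\end{proof}

\subsection{PROOF OF THEOREM~\ref{thm:threshold}}

We first prove the general bound in (a), and part (b), with $\gamma$ in place of $\alpha^*$.

For (a), we may assume $\varepsilon<\gamma$. Fix $k$ with $\gamma_{2^k}-56/k\geq\gamma-\varepsilon$. By Lemmas~\ref{lem:scores} and~\ref{lem:correct}, and since $Q(G)\geq2m(G)$,
\[
\EE\,\im(\G_z)\geq\tfrac12\bigl((\gamma-\varepsilon)Q(G)-|E|\bigr)-t(G)\geq(\gamma-\varepsilon)m(G)-|E|-t(G).
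\]

For (b), let $\eta>0$ be small. Choose $K=2^k\geq2/\eta$ with $\gamma_K<\gamma+\eta$, and a $K$-system $I_0$ with $\opt(I_0)<(\gamma+\eta)\sdp(I_0)$. Combine Theorem~\ref{thm:rag}(b) with \eqref{eq:grid} and Lemma~\ref{lem:realize}. On triangle-free graphs of minimum degree at least $D$, it is then NP-hard to distinguish
\[
m(G)\geq\lambda\bigl(\sdp(I_0)-2\eta\bigr)\quad\text{from}\quad m(G)\leq\lambda\bigl(\opt(I_0)+3\eta\bigr).
\]
Since $\sdp(I_0)\geq\frac12$, the quotient of these bounds is at most $(\gamma+7\eta)/(1-4\eta)$. This is below $\gamma+\varepsilon$ for small $\eta$.

Now put $\alpha^*=\max\{0.874,\ \min(\gamma,\alpha_0)\}$. Either $\alpha^*\leq\gamma$ or $\alpha^*=0.874$, so the general bound in (a) follows from the above or from Theorem~\ref{thm:alg}. Since $\alpha^*\geq\min(\gamma,\alpha_0)$, part (b) follows from the above or from Theorem~\ref{thm:main}.

Finally, suppose $G$ is triangle-free with average degree $\bar d\geq1+3/\varepsilon$. A uniformly random ordering and Jensen's inequality give
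\[
m(G)\geq\frac13\sum_v\binom{d_v}2\geq\frac{|E|(\bar d-1)}3 .
\]
Hence $|E|\leq\varepsilon\,m(G)$, which gives the last claim of (a).\hfill$\square$

\begin{remark}
Unless NP${}\subseteq{}$BPP, we have $\alpha^*=\gamma$. Indeed, if $\gamma$ lay outside $[0.874,\alpha_0]$, then one of our algorithms would beat one of our hardness bounds on triangle-free graphs of large degree.
\end{remark}

\section{DISCUSSION}

The immorality number is the degree of the polynomial $M(G;x)$, and we have shown that it is hard to estimate even within a ratio of $0.924$. The main tool is the passage from DAGs to score vectors. It replaces conditions on overlapping triples of nodes by one payoff per edge, and it makes acyclicity automatic. For skeletons of large degree without triangles, the passage can be reversed with negligible loss, which is why the algorithm and the hardness result meet.

Two questions remain open. First, we have located $\alpha^*$ only within $[0.874,\alpha_0]$, and we do not know whether $\alpha^*=\alpha_0$. Second, Theorem~\ref{thm:threshold} does not determine the best ratio when $|E|+t(G)$ is comparable to $m(G)$ or larger. For arbitrary skeletons that ratio lies between $4/7$ and $\alpha^*$, unless P${}={}$NP. Graphs with many triangles appear to need a further idea, since the terms $\frac12Q(G)$ and $t(G)$ in Lemma~\ref{lem:scores}(c) can then almost cancel.

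\subsubsection*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

P.~Alimonti and V.~Kann. \emph{Some APX-completeness results for cubic graphs}. Theoretical Computer Science 237 (2000): 123--134.

N.~Alon. \emph{Explicit Ramsey graphs and orthonormal labelings}. Electronic Journal of Combinatorics 1 (1994): R12.

B.~S.~Baker. \emph{Approximation algorithms for NP-complete problems on planar graphs}. Journal of the ACM 41 (1994): 153--180.

N.~A.~Borsik and P.~Madarasi. \emph{Separable convex optimization over indegree polytopes}. arXiv:2509.06182 (2025).

J.~Brakensiek, N.~Huang, A.~Potechin and U.~Zwick. \emph{Separating MAX 2-AND, MAX DI-CUT and MAX CUT}. Proc.\ FOCS, 2023.

P.~Crescenzi, R.~Silvestri and L.~Trevisan. \emph{On weighted vs unweighted versions of combinatorial optimization problems}. Information and Computation 167 (2001): 10--26.

I.~Dinur, E.~Mossel and O.~Regev. \emph{Conditional hardness for approximate coloring}. SIAM Journal on Computing 39 (2009): 843--873. Theorem numbering follows arXiv:cs/0504062.

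V.~Guruswami, J.~H{\aa}stad, R.~Manokaran, P.~Raghavendra and M.~Charikar. \emph{Beating the random ordering is hard: every ordering CSP is approximation resistant}. SIAM Journal on Computing 40 (2011): 878--914.

S.~Khot. \emph{On the power of unique 2-prover 1-round games}. Proc.\ STOC, 2002.

S.~Khot, G.~Kindler, E.~Mossel and R.~O'Donnell. \emph{Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?} SIAM Journal on Computing 37 (2007): 319--357.

M.~Lewin, D.~Livnat and U.~Zwick. \emph{Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems}. Proc.\ IPCO, 2002.

Y.~Makarychev. \emph{Approximation algorithms for satisfiable and nearly satisfiable ordering CSPs}. arXiv:2603.30020 (2026).

OpenAI. \emph{The Unique Games Theorem}. Preprint, \texttt{github.com/openai/math} (2026).

J.~Pearl. \emph{Causality: Models, Reasoning, and Inference}. Cambridge University Press, 2000.

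A.~Radhakrishnan, L.~Solus and C.~Uhler. \emph{Counting Markov equivalence classes by number of immoralities}. arXiv:1611.07493 (2016); Proc.\ UAI, 2017.

A.~Radhakrishnan, L.~Solus and C.~Uhler. \emph{Counting Markov equivalence classes for DAG models on trees}. Discrete Applied Mathematics 244 (2018): 170--185.

P.~Raghavendra. \emph{Optimal algorithms and inapproximability results for every CSP?} Proc.\ STOC, 2008.

P.~Raghavendra and D.~Steurer. \emph{How to round any CSP}. Proc.\ FOCS, 2009.

V.~S.~Sharma. \emph{A fixed-parameter tractable algorithm for counting Markov equivalence classes with the same skeleton}. Proc.\ AAAI, 2024.

T.~Verma and J.~Pearl. \emph{Equivalence and synthesis of causal models}. Proc.\ UAI, 1990.

M.~Yannakakis. \emph{Node- and edge-deletion NP-complete problems}. Proc.\ STOC, 1978.

\endgroup
\end{document}
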